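\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Pipelining on Circulant Graphs without Repeated Links:\\
One Round per Lost Message or Coded Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that optimal pipelining on circulant graphs does not depend on
specially constructed skips, provided blocks may be linearly combined.
Let $p$ one-ported processors cycle through $d$ non-zero skips, no two
of which are equal or opposite. Let $D$ be the number of rounds needed
to broadcast one block from the worst starting round, and assume $d\leq
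D$, as is always the case when $d\leq\ceiling{\log_2 p}$. We prove that
$D+f$ rounds suffice when any $f$ messages are lost. Consequently, with
linear coding over a large enough field, $n$ blocks held by arbitrary
processors can be broadcast in $n-1+f+D$ rounds. This is optimal in the
worst case over starting rounds and placements of the blocks. In
particular, every such set of $\ceiling{\log_2 p}$ skips that broadcasts
one block in $\ceiling{\log_2 p}$ rounds broadcasts $n$ coded blocks in
$n-1+\ceiling{\log_2 p}$ rounds, in whatever order the skips are used.
The results hold in every finite abelian group, and rest on an exchange
argument that needs no further knowledge of the skips. Examples show
that the exact bound can fail with opposite skips, and that it can fail
without coding.
\end{abstract}

\section{Introduction}

We consider collective communication among $p\geq2$ processors that
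follow a fixed, circulant \emph{pattern}. The pattern is a sequence of
non-zero skips $s_t$ with period $d$. In round $t$, every processor $v$
sends one message to processor $v+s_t$ and receives one from processor
$v-s_t$, modulo $p$. A message has room for one block of data. With
$q=\ceiling{\log_2 p}$, broadcasting one block takes at least $q$
rounds, and broadcasting $n$ blocks from a root at least $n-1+q$ rounds.
We call a pattern \emph{round-optimal} if $d=q$ and it can broadcast one
block in $q$ rounds.

Tr\"aff~\cite{Traff23,Traff24} attains $n-1+q$ rounds on the pattern
obtained by repeatedly halving $p$, with schedules that each processor
computes in $O(\log p)$ time. The construction uses the arithmetic of
these skips throughout, and \cite{Traff23} closes by asking for which
other circulant graphs it can work. We ask a question about the pattern
itself, which comes before any schedule. In an $n$-block broadcast, the
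blocks reach each processor along $n$ routes with no message in common,
so the pattern must stay connected when any $n-1$ messages are lost.
\emph{Is this a special property of the halving skips, or does every
pattern that is fast for one block lose only one round per lost message?}

Results of this kind are known for particular patterns. Han and
Finkel~\cite{HF} disseminate information with the skips $1,2,4,\ldots$,
and Han, Igarashi, Kanai and Miura~\cite{HIKM} show that $q+f+1$ rounds
suffice for these skips with $f$ faults. Their faults are permanent, and
thus more severe than ours, and $f$ is at most logarithmic. In the
telephone model with $f$ failed calls, Gargano~\cite{Gargano} obtains
$q+f$ rounds when $p$ is a power of two and $q+3f+1$ rounds in general.
Hovnanyan et al.~\cite{Hov} obtain $q+f$ rounds for even $p$ from
explicit disjoint paths in Kn\"odel graphs. For the halving skips, the
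bound $q+f$ can be deduced from the schedules of~\cite{Traff23}. We know
of no exact bound for general skips. The static counterpart is Mader's
theorem that a finite, connected, vertex-transitive graph has edge
connectivity equal to its degree~\cite{Mader}. Connectivity determines
the long-run rate of a pipeline, but not its start-up time.

The passage from disjoint routes to a broadcast by linear network coding
is standard~\cite{ACLY,KM,Ho}, and we claim no novelty for it. Emdin,
Guerraoui and Paramonov~\cite{EGP} use it to characterize the coded
broadcast time of a static network by cuts in the time-expanded graph.
Haeupler~\cite{Haeupler} shows in many gossip models that coding
pipelines optimally up to a constant factor. Our contribution is the
exact bound on the cuts.

Call a pattern \emph{simple} if $s_i\neq\pm s_j$ for $0\leq i<j<d$, that
is, if no link is used in two different rounds of a period. Let $D$ be
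the time to broadcast one block from the worst starting round. In this
paper, we prove that every simple pattern with $d\leq D$ tolerates $f$
lost messages in $D+f$ rounds. With linear coding, it therefore
broadcasts $n$ blocks in $n-1+f+D$ rounds, even if the blocks have
different roots. Without coding and without losses, it gathers or
scatters $n$ indivisible blocks in $n-1+D$ rounds. Round-optimal
patterns that are not simple obey slightly weaker bounds. Broadcast by
forwarding alone does not always attain the coded bound, and we do not
characterize the patterns for which it does.

\section{Algorithms}

We first give the broadcast algorithm and the condition on the pattern
that makes it correct. We then collect some observations on patterns, and
establish the condition by a second algorithm, which is used only in the
analysis.

The processors are the elements of an abelian group $G$ of order $p$,
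which the skips are assumed to generate. Circulant graphs are the case
$G=\Z_p$. An operation may start in any round of the pattern, and we
normally renumber the rounds so that it starts in round $0$. We write
$[a,b)$ for the rounds $a,\ldots,b-1$ and put
\[
  \Sigma[a,b)=\{0,s_a\}+\{0,s_{a+1}\}+\cdots+\{0,s_{b-1}\},
\]
with $\Sigma[a,a)=\{0\}$. These are the processors that processor $0$
can reach in those rounds. Thus $D$ is the least integer with
$\Sigma[a,a+D)=G$ for all $a$, and $D\geq q$.

\subsection{Broadcast and all-to-all broadcast using routes}

The message sent by processor $v$ in round $t$ is denoted $(t,v)$. A
\emph{route} over $[a,b)$ is a sequence $v_a,\ldots,v_b$ of processors
whose \emph{step} $v_{t+1}-v_t$ in each round $t$ is $0$ or $s_t$. In
the first case the route \emph{waits}. In the second it \emph{moves},
and \emph{uses} the message $(t,v_t)$. A set $C$ of messages
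\emph{separates} $A\subseteq G$ from $X\subseteq G$ over $[a,b)$ if
every route over $[a,b)$ from $A$ to $X$ uses a message of $C$.

In \emph{flooding}, every processor that knows a given block sends it in
every round. A processor remains uninformed exactly when the lost
messages separate the initially informed processors from it.

A function $R$ on the non-negative integers is a \emph{round bound} for
the pattern if the following conditions hold for all $k\geq0$:
\begin{enumerate}
\item $R(k+1)\geq R(k)+1$.
\item No set of at most $k$ messages separates one processor from
  another over $R(k)$ consecutive rounds, wherever these start.
\end{enumerate}
Since routes can wait, the second condition extends to longer intervals.

In our broadcast problem, block $i$, $0\leq i<n$, belongs to an arbitrary
processor $r_i$ and need only be available there from round $i$ on. This
includes broadcast from one root, irregular all-to-all broadcast of $n$
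blocks in total, and a sequence of broadcasts with a new root in every
round. Blocks are vectors over a finite field $\F$.
Algorithm~\ref{alg:bcast} is random linear network coding~\cite{Ho} on
the pattern.

\begin{algorithm}
\caption{Coded broadcast for processor $v$. Each vector has a header of
$n$ field elements that expresses it as a combination of the blocks. A
lost message is read as zero, with a zero header.}
\label{alg:bcast}
\begin{algorithmic}
\State $H\gets$ empty list
\For{$t=0,\ldots,T-1$}
  \If{$t<n$ and $r_t=v$} append block $t$ to $H$ \EndIf
  \State $w\gets$ a combination of the entries of $H$ with independent,
    uniform coefficients from $\F$
  \State send $w$ to $v+s_t$ and receive $w'$ from $v-s_t$
  \State append $w'$ to $H$
\EndFor
\State solve the linear system given by $H$ for the $n$ blocks
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:coding}
Let $R$ be a round bound, $n\geq1$, $f\geq0$ and $T=R(n-1+f)$. For every
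fixed set of at most $f$ lost messages, Algorithm~\ref{alg:bcast}
delivers all blocks to all processors with probability at least
$1-pnT/|\F|$. If $|\F|>pnT(pT+1)^f$, one choice of coefficients works for
all such sets. Without losses, $n$ blocks can be gathered from, or
scattered to, arbitrary processors in $R(n-1)$ rounds by forwarding alone.
\end{theorem}

\begin{proof}
Fix the set $E$ of lost messages and a processor $x$. Form a network
with a node for each processor at each time $0,\ldots,T$. Waiting is an
arc of infinite capacity, and each message outside $E$ is an arc of
capacity one. Add a source with an arc of capacity one to $r_i$ at time
$i$, for each $i$. The sink is $x$ at time $T$.

Suppose a cut has capacity at most $n-1$. It leaves some number $m\geq1$
of source arcs uncut, and contains at most $m-1$ messages. One of the
uncut source arcs has index $i\leq n-m$. By the first condition on $R$,
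we have $T-i\geq R(m-1+f)$. By the second, some route from $r_i$ to $x$
over $[i,T)$ avoids both $E$ and the cut, a contradiction. Hence there
is an integral flow of value $n$. It consists of $n$ routes that avoid
$E$ and share no message, the $i$th leading from $r_i$ to $x$ over
$[i,T)$.

For $f=0$, these routes are a gather schedule. Reversing all routes
shows that $R$ is also a round bound for the pattern $s'_t=-s_{T-1-t}$.
A gather schedule for that pattern, run backwards, is a scatter schedule.

For the broadcast, take for each $i$ the last message of route $i$, or
block $i$ itself if the route never moves. Processor $x$ holds these $n$
vectors. Their headers form a matrix whose entries are polynomials of
degree at most $T$ in the coefficients. If the coefficients are chosen
to forward block $i$ unchanged along route $i$ for every $i$, the matrix
is the identity. Its determinant is therefore a non-zero polynomial of
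degree at most $nT$, and by the Schwartz--Zippel lemma it vanishes with
probability at most $nT/|\F|$. Take the union bound over the $p$
processors, and then over the at most $(pT+1)^f$ sets $E$.
\end{proof}

Field elements of $O((f+1)\log(pT))$ bits suffice. The headers do not
depend on the data, and need not be sent if $f=0$ and the coefficients
are fixed in advance. The usual cut argument gives a lower bound.

\begin{proposition}
\label{prop:lower}
Consider deterministic algorithms in which the data-dependent content
of each message is one block-sized symbol. For some starting round,
broadcasting $n$ blocks from one root despite $f$ lost messages requires
$n-1+f+D$ rounds. If $D=q$, this holds for every starting round.
\end{proposition}

\begin{proof}
Choose $a$ and $x$ with $x\notin\Sigma[a,a+D-1)$. If $D=q$, such an $x$
exists for every $a$, since $2^{q-1}<p$. Start $n-1+f$ rounds before
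round $a$ with root $0$, and run for $n-2+f+D$ rounds. The set $C$ of the
root's first $n-1+f$ messages separates $0$ from $x$. Let $f$ of them be
lost.

Call a processor hidden at time $t$ if no route from the root that
avoids $C$ is there at time $t$. A processor hidden at time $t+1$ was
hidden at time $t$, and its incoming message in round $t$ either belongs
to $C$ or comes from a hidden processor. By induction, the states of
hidden processors depend on the data only through the $n-1$ delivered
messages of $C$. As $x$ is hidden at the end, it cannot recover $n$
arbitrary blocks.
\end{proof}

\subsection{The communication pattern}

Call a round $t\geq0$ \emph{fresh} if $s_k\notin\{\pm s_0,\ldots,\pm
s_{k-1}\}$ for $k=t\bmod d$, and \emph{stale} otherwise. Let $\rho$ be
the number of stale rounds in a period. Then $d-\rho$ is the number of
different sets $\{s_t,-s_t\}$, so $\rho$ does not depend on the starting
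round. A pattern is simple exactly when $\rho=0$. A pattern with $d=q$
is round-optimal exactly when its subset sums cover $G$. Neither
property depends on the order of the skips.

\begin{observation}
\label{obs:examples}
The halving skips $\ceiling{p/2^{q-k}}$, $0\leq k<q$, are round-optimal
in $\Z_p$, and simple unless $p\in\{3,5\}$. The skips $2^k$, $0\leq k<q$,
are round-optimal, and simple unless $p$ has exactly two ones in its
binary representation.
\end{observation}
Both sequences start at $1$, increase strictly, at most double from one
skip to the next, and end at a value in $[p/2,p)$. By induction, their
subset sums therefore include $0,\ldots,p-1$. Two of the skips are
opposite only if their sum is $p$. For the halving skips, the sum is at
most $\ceiling{p/2}+\ceiling{p/4}$, which is less than $p$ for $p=4$ and
$p\geq6$. For $p=2$ there is only one skip.

\begin{observation}
\label{obs:stale}
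Every round-optimal pattern has $\rho\leq2$.
\end{observation}
Any $m$ skips that are equal up to sign have at most $m+1$ subset sums.
Three such skips would leave at most $4\cdot2^{q-3}<p$ subset sums in
total. Three disjoint pairs of such skips would leave at most
$27\cdot2^{q-6}<p$.

\subsection{Finding a period without losses}

We now show that any small separating set can be traded for a shorter
interval of rounds that begins with a full period without losses.

\begin{proposition}
\label{prop:period}
Let $g\geq0$ and $T\geq g+d$. Suppose that $C$ separates $A$ from $X$
over $[0,T)$, and that $|C|$ is at most the number of fresh rounds in
$[0,g)$. Then there are $j$ with $0\leq j\leq g$, an element $z\in G$
and a set $C'\subseteq C$ with $|C'|\leq g-j$, such that $C'$ separates
$A+z$ from $X$ over $[j,T)$ and has no message before round $j+d$.
\end{proposition}

The idea is to remove the messages of $C$ in order of time. For each of
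them we prescribe the step in one round, in such a way that the
remaining messages still stop all routes that obey the prescriptions. We
always take the earliest round that will serve. The difficulty is to
show that the prescribed rounds end up forming an interval $[0,j)$. This
holds because a round can be passed over only if it gives rise to a
translated route, which must be stopped by a further message.

Algorithm~\ref{alg:fix} maintains a set $L$ of \emph{items}. Initially,
these are the messages of $C$ and, for each stale round $t<g$, a
\emph{marker} placed in round $t+d$. No route uses a marker, and for
simple patterns there are none. The algorithm also maintains a set
$\Phi$ of \emph{fixed} rounds, with a prescribed step
$\varphi(t)\in\{0,s_t\}$ for each $t\in\Phi$. All other non-negative
rounds are \emph{open}, and $t_0$ always denotes the first open round.

A route over $[0,T)$ is \emph{admissible} if it leads from $A$ to $X$
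and takes the prescribed step in every fixed round. It is
\emph{critical} for $e\in L$ if it is admissible, uses $e$, and uses no
other message of $L$.

\begin{algorithm}
\caption{Exchanging lost messages for fixed rounds.}
\label{alg:fix}
\begin{algorithmic}
\State $L\gets C$ together with the markers; $\Phi\gets\emptyset$
\While{$L$ has an item in a round $\leq t_0+d$}
  \State $e\gets$ an item of $L$ in the earliest round
  \If{no route is critical for $e$}
    \State $t^*\gets t_0$; $\varphi(t^*)\gets0$
  \Else
    \State $t^*\gets$ the first open round in which all routes critical
      for $e$ take the same step
    \State $\varphi(t^*)\gets$ the other of the two steps $0$ and $s_{t^*}$
  \EndIf
  \State $\Phi\gets\Phi\cup\{t^*\}$; $L\gets L\setminus\{e\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

We will show that the loop has the following invariants:
\begin{enumerate}
\item[(I1)] Every admissible route uses a message of $L$.
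\item[(I2)] $|\Phi|+|L|\leq g$.
\item[(I3)] Every fixed round is smaller than both $g$ and $t_0+d$.
\item[(I4)] No message of $L$ lies in a fixed round $t$ with
  $\varphi(t)\neq0$.
\item[(I5)] If an open round $t$ precedes some fixed round, then the
  number of open rounds $\leq t$ is at most the number of items of $L$
  in rounds $\leq t+d$.
\end{enumerate}
The last is the Hall condition familiar from scheduling with deadlines.
It is maintained by the following lemma.

\begin{lemma}
\label{lem:exchange}
Suppose the invariants hold at the start of an iteration, and that some
route is critical for the chosen item $e=(u,y)$. Then $t^*$ exists,
$t^*\leq u$ and $t^*<t_0+d$. Moreover, the open rounds
$t<\min(t^*,g)$ can be assigned pairwise different items $e_t\in
L\setminus\{e\}$ such that $e_t$ lies in a round $\leq t+d$.
\end{lemma}

\begin{proof}
Every critical route moves in round $u$. This round is therefore not
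fixed to $0$, and by (I4) it is open. Hence $t^*$ exists and $t^*\leq
u$. By the choice of $e$, we have $u\leq t_0+d$, and $L$ has no item
before round $u$.

Suppose first that $u=t_0+d$. If a critical route waited in round $t_0$,
we could let it move in round $t_0$ and wait in round $u$ instead. Both
rounds are open and have the same skip, so the new route is admissible
and agrees with the old one from time $u+1$ on. It uses no message of
$L$, contrary to (I1). Thus all critical routes move in round $t_0$.
Then $t^*=t_0$, and there is nothing to assign.

Now let $u<t_0+d$, so that also $t^*<t_0+d$. Choose \emph{one} critical
route $Q=(v_0,\ldots,v_T)$, with $v_u=y$. Consider an open round
$t<\min(t^*,g)$. We have
\[
  t_0\leq t<u<t+d<T ,
\]
and round $t+d$ is open by (I3). If $t$ is stale, let $e_t$ be its
marker. This marker is still in $L$, because items are removed in order
of their rounds and $t+d>u$.

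Let $t$ be fresh. Since $t<t^*$, some critical route waits in round $t$
and some other critical route moves. Both are at $y$ at time $u$.
Changing their steps in round $t$ gives two routes over $[0,u)$ that
start in $A$, take the prescribed steps, and end at $y+s_t$ and $y-s_t$,
respectively. Put
\[
  \varepsilon_t=
  \begin{cases}
    +s_t & \text{if $Q$ moves in round $t+d$,}\\
    -s_t & \text{if $Q$ waits in round $t+d$.}
  \end{cases}
\]
Define $Q_t$ by taking the one of the two routes that ends at
$y+\varepsilon_t$, and continuing from there as
\[
  v_u+\varepsilon_t,\ v_{u+1}+\varepsilon_t,\ \ldots,\
  v_{t+d}+\varepsilon_t,\ v_{t+d+1},\ \ldots,\ v_T .
\]
The step of $Q_t$ in the open round $t+d$ is $0$ if $Q$ moves there, and
$s_t=s_{t+d}$ if $Q$ waits. Its other steps from round $u$ on are those
of $Q$. So $Q_t$ is an admissible route, and by (I1) it uses a message
$e_t\in L$. There is no such message before round $u$, and after round
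$t+d$ the route agrees with the critical route $Q$. Therefore
\begin{equation}
\label{eq:item}
  e_t=(i,v_i+\varepsilon_t)\quad\text{for some $i$ with }u\leq i\leq t+d .
\end{equation}
Since $\varepsilon_t\neq0$, we have $e_t\neq e$. Two different rounds
$t,t'$ under consideration lie in $[t_0,t_0+d)$, and so differ modulo
$d$. If both are fresh, then $s_t\neq\pm s_{t'}$. Hence
$\varepsilon_t\neq\varepsilon_{t'}$, and \eqref{eq:item} gives $e_t\neq
e_{t'}$. The markers differ from each other and from all messages.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:period}]
Initially, (I1) and (I2) hold by the assumptions on $C$, and the other
invariants are vacuous. Consider an iteration.

No route that was critical for $e$ remains admissible, so (I1) survives
the removal of $e$. The sum in (I2) does not change.

If there is no critical route, then $t^*=t_0\leq|\Phi|<g$ by (I2), and
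$\varphi(t^*)=0$. This preserves (I3) and (I4). Otherwise,
Lemma~\ref{lem:exchange} applies and gives $t^*<t_0+d$. If $t^*\geq g$,
the lemma would assign different items of $L\setminus\{e\}$ to all
$g-|\Phi|$ open rounds in $[0,g)$, contrary to (I2). So $t^*<g$, and as
$t_0$ never decreases, (I3) is preserved. If $\varphi(t^*)\neq0$, the
critical routes wait in round $t^*$. Then $t^*\neq u$, so $t^*<u$ and
round $t^*$ contains no item. This preserves (I4).

For (I5), let $t$ be a round that, after the iteration, is open and
precedes a fixed round. If $t<t^*$, then $t^*\neq t_0$, so there was a
critical route. The items $e_{t'}$ of the lemma for the open rounds
$t'\leq t$ remain in $L$ and lie in rounds $\leq t+d$, as required. If
$t>t^*$, then $t$ already preceded a fixed round before the iteration.
The number of open rounds $\leq t$ has dropped by one and the number of
items by at most one, so the inequality still holds.

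Each iteration removes an item, so the loop ends. At that point $L$ has
no item in a round $\leq t_0+d$. By (I5), round $t_0$ precedes no fixed
round, that is, $\Phi=[0,t_0)$. Let $j=t_0$, let
$z=\sum_{t<j}\varphi(t)$, and let $C'$ be the set of messages in $L$. By
(I2), $j\leq g$ and $|C'|\leq g-j$. Any route over $[j,T)$ from $A+z$ to
$X$ extends backwards, by the prescribed steps, to an admissible route.
By (I1) the extended route uses a message of $C'$, necessarily in one of
the rounds $[j,T)$.
\end{proof}

\subsection{The number of rounds}

For simple patterns, Proposition~\ref{prop:period} describes the set of
informed processors even before the broadcast is complete.

\begin{theorem}
\label{thm:translate}
Let the pattern be simple, $\ell\geq d$ and $f\geq0$. After $\ell+f$
rounds of flooding from a set $A$ with at most $f$ lost messages, the set
of informed processors contains a translate of $A+\Sigma[j,j+\ell)$ for
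some $j$ with $0\leq j\leq f$.
\end{theorem}

\begin{proof}
We show by induction on $\ell$ that if at most $f$ messages separate $A$
from a set $X$ over $[0,\ell+f)$, then such a translate is disjoint from
$X$. The theorem is the case where $X$ is the set of uninformed
processors.

Apply Proposition~\ref{prop:period} with $g=f$ and $T=\ell+f$ to obtain
$j$, $z$ and $C'$. Choose $h$ with $1\leq h\leq d$ and
$h\equiv\ell\pmod d$, and put $A'=A+z+\Sigma[j,j+h)$. Since $C'$ has no
message before round $j+d$, it separates $A'$ from $X$ over $[j+h,T)$.

If $\ell=d$, then $h=\ell$. A route that only waits uses no message, so
$A'\cap X=\emptyset$, as claimed.

If $\ell>d$, then $\ell-h$ is a positive multiple of $d$. The interval
$[j+h,T)$ has $(\ell-h)+(f-j)$ rounds, and $|C'|\leq f-j$. We apply the
induction hypothesis to the pattern started in round $j+h$, which is
again simple. It gives a translate of $A'+\Sigma[a,a+\ell-h)$, for some
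$a$, that is disjoint from $X$. Every interval of $\ell-h$ rounds
contains each skip exactly $(\ell-h)/d$ times, so
$\Sigma[a,a+\ell-h)=\Sigma[j+h,j+\ell)$. The set found is thus a
translate of $A+\Sigma[j,j+\ell)$.
\end{proof}

The results combine into the main theorem.

\begin{theorem}
\label{thm:main}
For every simple pattern with $d\leq D$, the function $R(k)=D+k$ is a
round bound. From every starting round, the following therefore hold.
\begin{enumerate}
\item Flooding completes in $D+f$ rounds if at most $f$ messages are lost.
\item With linear coding over a field as in Theorem~\ref{thm:coding}, $n$
  blocks with arbitrary roots can be broadcast in $n-1+f+D$ rounds if at
  most $f$ messages are lost.
\item Without losses, $n$ blocks can be gathered or scattered in $n-1+D$
  rounds by forwarding alone.
\end{enumerate}
For a single root, the first two bounds are best possible, in the sense
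of Proposition~\ref{prop:lower}, for at least one starting round. If
$D=q$, they are best possible for every starting round.

For every round-optimal pattern, simple or not, $\rho\leq2$ and
$R(k)=q+k+\rho\ceiling{k/(q-\rho)}$ is a round bound.
\end{theorem}

\begin{proof}
For a simple pattern, apply Theorem~\ref{thm:translate} with $\ell=D$,
$f=k$ and a single processor as $A$. The translate is all of $G$, so
$D+k$ is a round bound. The three statements and their optimality follow
from this, Theorem~\ref{thm:coding} and Proposition~\ref{prop:lower}.

For a round-optimal pattern, $\rho\leq2$ by Observation~\ref{obs:stale}.
Put $m=\ceiling{k/(q-\rho)}$ and $g=k+\rho m$. As $g\leq qm$, the
interval $[0,g)$ has at most $\rho m$ stale rounds, and thus at least $k$
fresh ones. Suppose at most $k$ messages separate a processor $v$ from a
processor $x$ over $[0,g+q)$, and apply Proposition~\ref{prop:period}.
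Since $\Sigma[j,j+q)=G$, some route leads from $v+z$ to $x$ over
$[j,j+q)$ and waits thereafter. It avoids $C'$, a contradiction.
\end{proof}

For example, let $p$ not have exactly two ones in its binary
representation. By Observation~\ref{obs:examples}, the skips
$1,2,\ldots,2^{q-1}$, taken in any order, broadcast $n$ coded blocks with
arbitrary roots in $n-1+q$ rounds, and tolerate any number $f$ of lost
messages in $f$ further rounds.

\section{Counterexamples}

We show that the exact bounds need the assumption on the skips, and
that the broadcast bound needs coding. Both examples are round-optimal
patterns on circulant graphs.

\begin{table}[ht]
\caption{Flooding from processor $0$ in $\Z_{20}$ with the skips
$4,16,5,8,10$ and two lost messages. Processor $19$ is not reached.}
\label{tab:p20}
\begin{center}
\begin{tabular}{rrcl}
\toprule
Round & Skip & Lost message & Newly informed processors\\
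\midrule
0 & 4  &           & $4$\\
1 & 16 &           & $16$\\
2 & 5  & $0\to5$   & $1,9$\\
3 & 8  &           & $8,12,17$\\
4 & 10 & $9\to19$  & $2,6,7,10,11,14,18$\\
5 & 4  &           & $5,13,15$\\
6 & 16 &           & $3$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{proposition}
There is a round-optimal pattern with pairwise different skips, two of
them opposite, for which $q+2$ rounds starting from round $0$ suffice
neither for flooding with two lost messages nor for broadcasting three
blocks, even with coding.
\end{proposition}

\begin{proof}
Take $p=20$, $q=5$ and the skips $4,16,5,8,10$. The subset sums of
$4,16,8$ are all the multiples of $4$. Those of $5,10$ represent all
residues modulo $4$. So the pattern is round-optimal.
Table~\ref{tab:p20} exhibits two messages that separate $0$ from $19$
over seven rounds. By the argument of Proposition~\ref{prop:lower},
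processor $19$ cannot recover three blocks from root $0$, even if both
messages are delivered.
\end{proof}

Here the first three rounds include two fresh ones. By
Proposition~\ref{prop:period} with $g=3$, flooding with two losses
completes in eight rounds, so that proposition is exact for this example.

\begin{proposition}
For every odd $m\geq7$, there is a simple, round-optimal pattern in
$\Z_{2m}$ on which two blocks cannot be broadcast from one root by
forwarding alone in $q+1$ rounds starting from round $0$.
\end{proposition}

\begin{proof}
Take the $q-1$ halving skips for $m$ in increasing order, multiply them
by two, and append the skip $m$. By Observation~\ref{obs:examples}, no
two of the even skips are equal or opposite, and their subset sums are
all the even processors. As $m$ is odd, the pattern is simple and
round-optimal.

With root $0$, the odd processors hold no block before round $q-1$, and
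at most one block each after it. Round $q$ has skip $2$. For every odd
$v$, the processors $v$ and $v-2$ must therefore hold different blocks
before round $q$. This would be a proper two-coloring of a cycle of odd
length $m$.
\end{proof}

With coding, the same $q+1$ rounds suffice by Theorem~\ref{thm:main}.

\section{Summary}

We proved that on every circulant pattern that repeats no link within a
period, and whose period is at most its broadcast time $D$, each lost
message and each further coded block costs one round. The resulting
$n-1+f+D$ rounds are optimal in the worst case. For round-optimal
patterns of this kind, the coded broadcast time from a root is thus
$n-1+\ceiling{\log_2 p}$, whichever skips are chosen.

Coding requires arithmetic on the blocks, so for a single root and the
halving skips, the forwarding schedules of~\cite{Traff23,Traff24} remain
the cheaper choice. Our example shows that forwarding can need at least
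one more round than coding from a prescribed starting round. Is the
difference bounded by a constant for all simple, round-optimal patterns,
and does it vanish when the starting round can be chosen? We also do not
know whether the term $\rho\ceiling{k/(q-\rho)}$ for the remaining
round-optimal patterns can be replaced by a constant.

\end{document}
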